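# The Constant 1/2 for Uniform Ergodicity of the Stereographic Bouncy Particle Sampler Is Optimal in Dimensions Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stereographic Bouncy Particle Sampler is uniformly ergodic for a positive $C^1$ target $\pi$ on $\mathbb R^d$ whenever $\limsup_{\|x\|\to\infty}x\cdot\nabla\log\pi(x)+2d<1/2$. Yang, Łatuszyński and Roberts, who proved this, conjectured that the best constant is $1$. We disprove the conjecture in every dimension $d\ge2$: the constant cannot be increased, and the inequality must be strict. For $d\ge3$, we perturb any Student's $t$ target with fewer than $d-1/2$ degrees of freedom so that burn-in exceeds a prescribed function of $\|x\|$ along a sequence of initial states. The perturbation is smooth and changes $\log\pi$ and $x\cdot\nabla\log\pi$ arbitrarily little, but it has large angular derivatives. Each example is built for a given projection radius and works for all constant refreshment rates. We also show that, from a stationary start, the conjectured condition does give an exponential bound on the time to leave the tails.

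**MSC2020:** 60J25, 65C05.

**Keywords:** piecewise deterministic Markov processes, stereographic projection, uniform ergodicity, heavy-tailed distributions, homogenisation.

## 1. Introduction

A sampler that moves through $\mathbb R^d$ at bounded speed takes arbitrarily long to return from distant starting points. Yang, Łatuszyński and Roberts (2024), henceforth YŁR, removed this obstruction by running the sampler on the sphere $\mathbb S^d$, where infinity becomes the North Pole. One of their algorithms is the Stereographic Bouncy Particle Sampler (SBPS), a spherical version of the process of Peters and de With (2012) and Bouchard-Côté, Vollmer and Doucet (2018).

Heavy tails produce a singularity at the pole, and one would like to know how strong a singularity SBPS can escape in bounded time. Write
$$A_\pi(x):=x\cdot\nabla\log\pi(x)+2d,\qquad A^*(\pi):=\limsup_{\|x\|\to\infty}A_\pi(x).$$
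A Student's $t$ target with $\nu$ degrees of freedom has $A^*=d-\nu$. Theorem 2.2 of YŁR states that SBPS is uniformly ergodic if $\pi$ is positive and $C^1$ and $A^*(\pi)<1/2$. Their Remark 2.2 conjectures that the best possible condition is $A^*(\pi)<1$, on the evidence of a one-dimensional escape-time calculation.

We show that their theorem is already optimal. Our contributions are the following.

1. For every $d\ge2$ we construct a smooth positive target with $A^*\le1/2$ on which SBPS is not uniformly ergodic. See Theorem 2.1.
2. For $d\ge3$ we obtain arbitrarily long burn-in by perturbing any smooth positive target whose tail is heavy enough along one ray. See Theorem 2.2 and Corollary 2.1.
3. For $d\ge2$ we prove that $A^*<1$ suffices for rapid escape from the tails when the start is stationary. See Theorem 2.3.
4. We show that small, rapid oscillations of the potential make a bouncy particle imitate a sampler with several reflection fields. See Lemma 3.1.

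To our knowledge, the gap between $1/2$ and $1$ has not been narrowed since YŁR. Bell, Łatuszyński and Roberts (2024) establish uniform ergodicity simultaneously over projection parameters, with the same threshold $d-1/2$ for Student's $t$ targets. Grazzi et al. (2026) reach heavier tails with a different projection and a Metropolis algorithm. Milinanni, Farghly and Yang (2026) bound warm-start mixing times of the projected Metropolis algorithms. Mijatović and Niraj (2026) prove $L^2$ convergence of a tempered bouncy particle sampler under gradient and Hessian bounds.

Several of our tools are borrowed. Samplers with more than one reflection field are the local samplers of Peters and de With (2012) and Bouchard-Côté et al. (2018). Altering a gradient by fine oscillations is the corrugation idea of Nash (1954). We use a fluid limit in the manner of Kurtz (1970). Theorem 2.3 combines the drift calculation of YŁR with reversibility up to a velocity flip, as studied by Andrieu and Livingstone (2021).

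**Example 1.1.** Take $d=100$ and a Student's $t$ density with $99.25$ degrees of freedom. By Theorem 2.2 there is a smooth density $\pi$, everywhere within one per cent of it and with $A_\pi(x)\to3/4$, on which burn-in exceeds $\exp(\|x_n\|)$ along some sequence of initial states with $\|x_n\|\to\infty$. The conjecture predicts bounded burn-in for this target.

Section 2 states the main results. Section 3 introduces the factorised samplers from which Section 4 builds traps. Section 5 lists open questions. Proofs are collected in the supplement.

## 2. Ergodicity of SBPS

### 2.1 The sampler

Fix a radius $R>0$. A point $x\in\mathbb R^d$ corresponds to
$$z=\frac{(2Rx,\ \|x\|^2-R^2)}{\|x\|^2+R^2}\in\mathbb S^d,$$
and the target becomes $\pi_S(z)\propto\pi(x)(R^2+\|x\|^2)^d$. Write $\pi_S\propto e^{-U}$.

SBPS follows great circles with unit velocity $v$. It *bounces* at rate $(v\cdot\nabla U)_+$, reflecting $v$ in the hyperplane orthogonal to the spherical gradient $\nabla U$. It *refreshes* at a constant rate $\lambda>0$, drawing a uniform unit tangent vector. We call bounces and refreshments *events*, and the motion between events a *flight*.

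Let $X_t$ be the position in $\mathbb R^d$, and let $\mu$ be the law with position $\pi$ and uniform velocity. The sampler is *uniformly ergodic* if $\sup_{(x,v)}\|P^t((x,v),\cdot)-\mu\|_{\rm TV}\to0$. Our lower bounds concern paths that stay in compact subsets of $\mathbb R^d$, so they hold however the process is continued at the North Pole.

### 2.2 Sharpness of the tail condition

**Theorem 2.1.** *Let $d\ge2$ and $R>0$. There is a positive $C^\infty$ density $\pi$ with $A^*(\pi)\le1/2$ such that SBPS is not uniformly ergodic for any $\lambda>0$.*

*Proof.* See Section S1.7. ∎

**Theorem 2.2.** *Let $d\ge3$ and $R>0$. Let $\pi_0$ be a positive $C^\infty$ density such that, for some unit vector $\theta_*$,*
$$\varrho\mapsto\varrho^{2d-1/2}\pi_0(\varrho\theta_*)\quad\text{is eventually nondecreasing and unbounded.}\tag{2.1}$$
*Let $\varepsilon>0$, and let $T:[0,\infty)\to(0,\infty)$ be nondecreasing. There is $G\in C^\infty(\mathbb R^d)$ with the following properties.*

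*(i) The function $|G(x)|+|x\cdot\nabla G(x)|$ is bounded by $\varepsilon$ and tends to zero at infinity.*

*(ii) For the target $\pi\propto\pi_0e^{-G}$ and every $\lambda>0$, there are states $(x_n,v_n)$ with $\|x_n\|\to\infty$ and*
$$\mathbb P_{(x_n,v_n)}\big(\|X_t\|\ge\|x_n\|/5\ \text{ for all }t\le T(\|x_n\|)\big)\to1 .$$
*In particular, the total variation distance from $\mu$ at time $T(\|x_n\|)$ tends to $1$.*

*Proof.* See Section S1.6. ∎

**Corollary 2.1.** *Let $d\ge3$ and $\nu,R,\lambda>0$. SBPS is uniformly ergodic for all positive $C^1$ densities with $x\cdot\nabla\log\pi(x)\to-(d+\nu)$ if and only if $\nu>d-1/2$.*

*Proof.* Sufficiency is the theorem of YŁR. For necessity, apply Theorem 2.2 with an unbounded $T$. If $\nu<d-1/2$, let $\pi_0$ be any Student's $t$ density with $\nu$ degrees of freedom. If $\nu=d-1/2$, let $\pi_0(x)\propto(1+\|x\|^2)^{-d+1/4}\log(2+\|x\|^2)$. ∎

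**Remark 2.1.**

1. YŁR deduce from their conjecture that the exact Student's $t$ target should give uniform ergodicity for $\nu>d-1$. We neither prove nor refute that special case. For $d\ge3$, Corollary 2.1 shows that a proof must use more than the limit of $x\cdot\nabla\log\pi$.
2. Our example for $d=2$ has bounded $\pi_S$. By Theorem 2.1 of YŁR, their stereographic random-walk Metropolis algorithm is uniformly ergodic on it, although SBPS is not.

### 2.3 Stationary starts

**Theorem 2.3.** *Let $d\ge2$, let $\pi$ be positive and $C^1$, and suppose that $A^*(\pi)<\alpha$ for some $\alpha\in(0,1)$. Started from $\mu$, SBPS almost surely never reaches the North Pole. There is $\varrho_0=\varrho_0(\pi,\alpha,R,\lambda)$ such that, for all $\varrho\ge\varrho_0$ and $T\ge0$,*
$$\mathbb P_\mu\big(\|X_t\|>\varrho\text{ for all }t\le T\big)\le2\,\pi(\|x\|>\varrho)\exp\Big(-\frac{(1-\alpha)^2\varrho\,T}{32R}\Big).$$

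*Proof.* See Section S1.8. ∎

Under the conjectured condition, therefore, the states from which escape is slow have exponentially small stationary mass.

## 3. Factorised Samplers

### 3.1 Cylindrical coordinates

Write $x=Re^h\theta$, where $(h,\theta)$ lies in the cylinder $M:=\mathbb R\times\mathbb S^{d-1}$. Then $z=(\theta\operatorname{sech}h,\tanh h)$, and the spherical metric is $\operatorname{sech}^2h$ times the product metric of $M$. Also $x\cdot\nabla=\partial_h$, and we may take
$$U=-\log\pi-d\log(1+e^{2h}),\qquad -\partial_hU=A_\pi-d(1-\tanh h).\tag{3.1}$$

Except in Sections 4.1 and S1.8, gradients refer to $M$. Paths are parametrised by their length $s$ in $M$, and a prime denotes $\mathrm d/\mathrm ds$. *Sampler time* is given by $\mathrm dt=\operatorname{sech}h\,\mathrm ds$.

Let $e_h:=\nabla h$. Write the unit velocity as $v=\sin\omega\,e_h+w$, where $\omega\in[-\pi/2,\pi/2]$ is the *elevation* and $w$ is tangent to $\mathbb S^{d-1}$. During a flight, $\theta$ follows a great circle at speed $\|w\|=\cos\omega$, and
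$$h'=\sin\omega,\qquad\omega'=-\tanh h\cos\omega.\tag{3.2}$$
The second equation follows from $\mathrm d^2z_{d+1}/\mathrm dt^2=-z_{d+1}$.

Let $F_1,\dots,F_m$ be continuous vector fields on $M$. The *factorised sampler* with these fields has the flights above and refreshes at rate $\lambda\operatorname{sech}h$. For each $i$, at rate $(v\cdot F_i)_+$, it replaces $v$ by
$$\mathsf R_{F_i}v:=v-2(v\cdot F_i)F_i/\|F_i\|^2 .$$
Since the change of metric is conformal, SBPS is the sampler with the single field $\nabla U$. For an open set $\Omega\subset M$ with compact closure, $\sigma_\Omega$ denotes the exit time from $\Omega$, *measured in sampler time*.

### 3.2 Merging two fields

**Lemma 3.1.** *Let $d\ge2$, and suppose that*
$$(1-q)F_1-qF_2=c\nabla\Psi.\tag{3.3}$$
*Here $c$ and $q$ are smooth and bounded with bounded gradients, and $q$ takes values in a compact subset of $(0,1)$. The function $\Psi$ is real- or circle-valued, and is smooth without critical points near $\operatorname{supp}c$.*

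*Fix an absolutely continuous, compactly supported initial law, a set $\Omega$ as above, and $T,\bar\lambda,\varepsilon>0$. There is a smooth $g$, supported in $\operatorname{supp}c$, such that:*

*(i) $|g|\le\varepsilon$ and $\|\nabla g-\eta\,c\nabla\Psi\|\le\varepsilon$ for some function $\eta$ with $-1/(1-q)\le\eta\le1/q$;*

*(ii) for all $\lambda\le\bar\lambda$, replacing the pair $F_1,F_2$ by the single field $F_1+F_2+\nabla g$ increases $\mathbb P(\sigma_\Omega\le T)$ by at most $\varepsilon$.*

*Proof.* See Section S1.1. ∎

By (3.3),
$$F_1+F_2+\frac{c\nabla\Psi}{q}=\frac{F_1}{q},\qquad F_1+F_2-\frac{c\nabla\Psi}{1-q}=\frac{F_2}{1-q}.\tag{3.4}$$
The merged field thus lies within $\varepsilon$ of the segment joining these two vectors.

## 4. Traps

### 4.1 The origin of the two constants

On the sphere, let $\hat n=\nabla U/\|\nabla U\|$, with $\hat n=0$ at critical points. The generator calculation of YŁR gives
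$$\mathcal Lv_{d+1}=-z_{d+1}-\lambda v_{d+1}+2(-\partial_hU)(\hat n\cdot v)_+^2.\tag{4.1}$$
The bound $(\hat n\cdot v)_+^2\le1$ leads to the constant $1/2$. However,
$$2(\hat n\cdot v)_+^2=(\hat n\cdot v)^2+(\hat n\cdot v)|\hat n\cdot v|,$$
and the last term changes sign under time reversal. Cancelling it gives the constant $1$ in Theorem 2.3.

To attain $1/2$, the particle must travel almost directly uphill for almost all of the time, even though each bounce turns it downhill. It must also resume this behaviour after each refreshment.

### 4.2 Dimensions three and higher

For $d\ge3$ we use a spare angular coordinate to count bounces. Each bounce moves the particle into a new thin strip, in which uphill points the opposite way. After a refreshment, a parabolic mirror aims the particle into a new and much larger system of strips.

Take $\theta_*=e_d$ and define the tube $\mathcal D(r):=\{(h,\theta):\operatorname{dist}(\theta,\theta_*)\le r\}$. Fix a smooth $\alpha:\mathbb R\to(0,\infty)$ that is constant near $+\infty$ and near $-\infty$.

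A *device of radii $(\rho,r)$* is a triple $(c,\Psi,q)$ with the regularity required in Lemma 3.1 and two further properties. First, $c$ and $\Psi$ are real functions of $\theta$ alone. Second, $c$ and $q-1/2$ vanish for $\theta$ outside a compact subset of $\{\rho<\operatorname{dist}(\theta,\theta_*)<r\}$. The sampler of the device has fields
$$F_1=c\nabla\Psi-q\alpha e_h,\qquad F_2=-c\nabla\Psi-(1-q)\alpha e_h .$$
These satisfy (3.3) and sum to $-\alpha e_h$. Devices in disjoint ranges of radii are superposed by adding the functions $c$ and $q-1/2$.

A *profile* is a smooth function $a(h,\ell)$ with bounded gradient such that $a/\alpha$ takes values in a compact subset of $(0,1)$. It defines the system
$$h'=\sin\omega,\qquad\omega'=\big(2a(h,\ell)-\tanh h\big)\cos\omega,\qquad\ell'=\cos\omega,\qquad\ell(0)=0.\tag{4.2}$$

**Proposition 4.1.** *Let $d\ge3$. Fix a profile $a$, a compact set $K\subset\mathbb R\times(-\pi/2,\pi/2)$, and $S,\bar\lambda,\varepsilon>0$. For every sufficiently small $r$, there are $\rho\in(0,r)$ and a device of radii $(\rho,r)$ with the following property.*

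*Start its sampler anywhere in $\mathcal D(\rho)$, with $(h,\omega)\in K$, with $w/\|w\|$ uniform, and with $\lambda\le\bar\lambda$. Let $\tau$ be the first refreshment time. Then, with probability at least $1-\varepsilon$:*

*(a) up to $\tau\wedge S$, the path stays in the interior of $\mathcal D(r)$, and $(h,\omega)$ stays within $\varepsilon$ of the solution of (4.2) with the same initial values;*

*(b) the path leaves $\mathcal D(\rho)$ before its first event and does not return up to $\tau\wedge S$;*

*(c) if $\tau\le S$, the flight starting at $\tau$ leaves $\mathcal D(r)$ before the next event, without meeting $\mathcal D(\rho)$.*

*Proof.* See Section S1.2. ∎

When $\alpha>1/2$, the coefficient $2a-\tanh h$ can be given either sign. We can then confine (4.2) to a well at any height.

**Proposition 4.2.** *Let $d\ge3$, $h_0\ge2$ and $T,\bar\lambda,\varepsilon>0$. Let $\alpha\ge1/2$ be any smooth function on $[h_0-1,\infty)$ with $\int^\infty(\alpha-1/2)\,\mathrm dh=\infty$. There is $h_+>h_0$ such that the following holds for every small $r_*>0$, with*
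$$\Omega=(h_0-1,h_+)\times\{\operatorname{dist}(\theta,\theta_*)<r_*\}.$$
*There are a smooth $g$ on $M$ with $|g|+|\partial_hg|\le\varepsilon$, and an initial law on $\Omega\cap\{|h-h_0|\le1/2\}$, such that a sampler whose single field equals $-\alpha e_h+\nabla g$ on $\Omega$ satisfies*
$$\mathbb P(\sigma_\Omega\le T)\le\varepsilon+5\lambda e^{-h_0}\qquad\text{for all }\lambda\le\bar\lambda.$$

*Proof.* See Section S1.4. ∎

### 4.3 Dimension two

For $d=2$ there is no spare coordinate. We instead drive the particle around the cylinder, using a strong second field to turn it forward again after each bounce. A third field makes the sum of the fields a gradient.

**Proposition 4.3.** *Let $d=2$, $h_0\ge2$ and $\beta,T,\bar\lambda,\varepsilon>0$. There are $h_+>h_0$, $\Lambda>0$ and a smooth $g$ on $M$ with*
$$|g|\le\beta,\qquad\Lambda+\partial_hg\ge-\tfrac12-2\beta,$$
*for which the following holds. For some initial law on $\Omega=(h_0,h_+)\times\mathbb S^1$, a sampler whose single field equals $\Lambda e_h+\nabla g$ on $\Omega$ satisfies $\mathbb P(\sigma_\Omega\le T)\le\varepsilon$ for all $\lambda\le\bar\lambda$.*

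*Proof.* See Section S1.5. ∎

## 5. Discussion

For $d\ge2$, no weaker upper bound on $A^*$ than that of YŁR guarantees uniform ergodicity. We mention three questions left open by the construction.

- *Angular derivatives.* We give no bound on the angular gradient of the examples. It would be useful to know the slowest growth that permits a counterexample with $A^*<1$.
- *Perturbations in the plane.* Our example for $d=2$ has light tails. We do not know whether Theorem 2.2 extends to that dimension.
- *Adaptation.* The examples depend on the centre and radius of the projection. We have not studied them under the adaptive schemes of Bell et al. (2024).

---

# Supplement

## S1. Proofs of Main Results

We generate each type of event by thinning a Poisson random measure on $\mathbb R_+^2$, and we couple samplers by sharing these measures.

We use the following continuity property. Suppose that initial states converge, that flows and fields converge locally uniformly, and that refreshment rates tend to zero. Then, on a bounded interval, the event times and types agree with those of the limit with probability tending to one, and the paths converge uniformly in probability. This follows by induction over events. Almost surely no Poisson point lies on the graph of a limiting rate, and $\mathsf R_Fv$ is continuous wherever $v\cdot F>0$.

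### S1.1 Proof of Lemma 3.1

After rescaling $c$ and $\Psi$, we may assume that $\Psi$ takes values in $\mathbb R$ or $\mathbb R/\mathbb Z$. Consider the $1$-periodic function of $y$ equal to $1/q$ on $[0,q)$ and to $-1/(1-q)$ on $[q,1)$. It has mean zero. Let $\eta_n(q,y)$ be its convolution in $y$ with a smooth probability density supported in $[-1/n,1/n]$, and put
$$E_n(q,y):=\int_0^y\eta_n(q,\tilde y)\,\mathrm d\tilde y,\qquad g_n:=\frac cn\,E_n(q,n\Psi).$$
The function $E_n$ is smooth, and periodic in $y$. Both $E_n$ and $\partial_qE_n$ are bounded uniformly in $n$ on the range of $q$. Hence, uniformly on $M$,
$$g_n=O(1/n),\qquad\nabla g_n=\eta_n(q,n\Psi)\,c\nabla\Psi+O(1/n).$$
This proves (i) for large $n$.

Changing $\lambda$ by $\delta$ changes $\mathbb P(\sigma_\Omega\le T)$ by at most $\delta T$, whatever the fields. By using a finite net, it therefore suffices to prove (ii) for a fixed $\lambda>0$ and all large $n$. Put $\bar F_n:=F_1+F_2+\nabla g_n$.

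Call a state *regular* if $w\ne0$ and, along its flight, $\Psi'\ne0$ at almost every time at which $c\ne0$. The set of states with $c\ne0$ and $v\cdot\nabla\Psi=0$ is null. The flow maps are diffeomorphisms, so Fubini's theorem shows that almost every state is regular. Flow maps, reflections and refreshments preserve absolute continuity. Thus, for the original sampler, the initial state and the state after each event are almost surely regular.

Take a sequence of states converging to a regular state. Their flights converge locally in $C^1$. On any compact time interval where the limit has $c\ne0$ and $\Psi'\ne0$, a change of variable shows that $n\Psi$ modulo $1$ equidistributes along the $n$th flight. By (3.4), $\bar F_n$ is then asymptotically $F_1/q$ for a fraction $q$ of the time, and $F_2/(1-q)$ for the rest. At times where the limit has $c=0$, these two vectors coincide and $\bar F_n$ converges to them.

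For continuous $f$, the map $F\mapsto(v\cdot F)_+f(s,\mathsf R_Fv)$ is continuous, including at $F=0$, and positively homogeneous of degree one. The fractions $q$ and $1-q$ therefore cancel, and for every $s_1>0$,
$$\int_0^{s_1}(v\cdot\bar F_n)_+f(s,\mathsf R_{\bar F_n}v)\,\mathrm ds\ \longrightarrow\ \sum_{i=1}^2\int_0^{s_1}(v\cdot F_i)_+f(s,\mathsf R_{F_i}v)\,\mathrm ds.$$
The left side is evaluated along the $n$th flight and the right side along the limit.

With $f=1$, this gives locally uniform convergence of the integrated event rates. With general $f$, it then gives weak convergence of the joint law of the first event time and the state after it. Since the limiting states are almost surely regular, induction extends this to any finite number of events.

Let $S=T\sup_\Omega\cosh h$. On the compact region reachable by time $S$, the event rates are bounded uniformly in $n$. The position paths thus converge in law in $C([0,S],M)$. The event $\{\sigma_\Omega\le T\}$ is a closed subset of this space, so the portmanteau theorem gives (ii). ∎

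### S1.2 Proof of Proposition 4.1

We first treat a prescribed horizontal direction.

**Lemma S1.** *In the setting of Proposition 4.1, for every sufficiently small $r$ there are $\zeta\in(0,r)$, a unit vector $\xi\perp\theta_*$ and a device of radii $(\zeta,r)$ with the following property. From every state in $\mathcal D(\zeta)$ with $(h,\omega)\in K$ and $\big\|w/\|w\|-\xi\big\|\le\zeta$, statements (a)–(c) hold with $\rho=\zeta$ with probability at least $1-\varepsilon$.*

*Proof.* Along (4.2), $(\log\cos\omega)'$ is bounded. Solutions from $K$ therefore remain in a compact subset of $\mathbb R\times(-\pi/2,\pi/2)$ up to time $S$. After decreasing $\varepsilon$, the closed $\varepsilon$-neighbourhood $K'$ of this set is also such a subset.

Take $r$ so small that
$$4\sqrt r\le\log2,\qquad4\sqrt r\,(\bar\lambda+\sup\alpha)\le\varepsilon/8,\qquad\mathbb P(\cos\omega<\sqrt r)\le\varepsilon/8,\tag{S1}$$
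where the probability refers to a uniform velocity. All estimates below are uniform in the initial state and in $\lambda\le\bar\lambda$.

*Step 1: a planar model.* Let $\phi=\arctan(\theta_1/\theta_d)$. Consider a particle whose angular position lies on the great circle through $e_d$ and $e_1$. It starts at $\phi=0$, heading towards $e_1$, and never refreshes. After $k$ bounces it uses the single field
$$(-1)^k\kappa\nabla\phi-a(h,k/\kappa)e_h .$$
Stop it when $(h,\omega)$ leaves $K'$ or $|\phi|$ reaches $r/4$.

Between bounces it follows (3.2), with $\phi'=(-1)^k\cos\omega$. For large $\kappa$, it bounces at rate $\kappa\cos\omega-a\sin\omega$. A bounce reverses the horizontal direction and sends
$$\omega\mapsto\omega+2\arctan(a/\kappa),\qquad k\mapsto k+1.\tag{S2}$$

The drift of $(h,\omega,k/\kappa)$ is therefore the vector field in (4.2), up to $O(1/\kappa)$. The drift of $\phi+(-1)^k/(2\kappa)$ is $(-1)^ka\sin\omega/\kappa$. All jumps have size $O(1/\kappa)$ and occur at rate $O(\kappa)$, so the martingale parts have variance $O(1/\kappa)$.

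By the inequalities of Doob and Grönwall, we can fix $\kappa$, and then an integer $m$, such that the following event $\mathcal E$ has probability at least $1-\varepsilon/2$. Up to time $S$, the pair $(h,\omega)$ stays within $\varepsilon/2$ of the solution of (4.2), $|\phi|<r/4$, and $k<m$. We also require $\kappa\cos\omega>2\sup\alpha$ on $K'$.

*Step 2: the strips.* We now let $\delta\to0$, with constants allowed to depend on everything fixed so far. Put $y:=\theta_2$, which is distinct from $\theta_1$ and $\theta_d$ because $d\ge3$. Define
$$y_k:=\delta^{2(m-k)+2}\quad(0\le k\le m),\qquad\zeta:=y_0,\qquad\xi\propto e_1+(y_0/\delta)e_2 .$$
Thus $y_k=\delta^2y_{k+1}$ and $y_m=\delta^2$.

For $k<m$, choose a smooth cutoff $\chi_k(\theta)\in[0,1]$ supported in
$$\{2y_k<y<y_{k+1}/2,\ \operatorname{dist}(\theta,\theta_*)<3r/4\}.$$
Let it equal $1$ on the *core* $\{3y_k\le y\le y_{k+1}/3,\ \operatorname{dist}(\theta,\theta_*)\le r/2\}$. The supports are disjoint. Set
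$$c=\kappa\sum_k\chi_k,\qquad q=\frac12+\sum_k\chi_k\Big(\frac{a(h,k/\kappa)}{\alpha(h)}-\frac12\Big),$$
and let $\Psi=(-1)^k\phi-(y_{k+1}/\delta)y$ near $\operatorname{supp}\chi_k$. This is a device of radii $(\zeta,r)$. Its fields are bounded uniformly in $\delta$, since $y_{k+1}/\delta\le\delta$.

Suppress refreshments, and drive the planar model with the Poisson measure of $F_1$. Write $p=w_2/\|w\|$, and number the flights from $0$. We claim that on $\mathcal E$, outside an event of probability $o(1)$, the sampler and the model have the same bounce times and stay within $o(1)$ of each other up to $S$. We also claim that, at the start of flight $k$,
$$|y|\le y_k,\qquad p\asymp y_k/\delta.\tag{S3}$$
Here $\asymp$ means that the ratio lies between two positive constants.

Condition (S3) holds for $k=0$. Suppose that the claims hold up to the start of flight $k$. After a horizontal distance $l\le1$ along this flight,
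$$y=y_{\rm start}\cos l+p_{\rm start}\sin l.\tag{S4}$$
On $\mathcal E$, flights of the model have horizontal length less than $r/2$, so only such $l$ are needed.

By (S3) and (S4), $y$ increases and exceeds $3y_k$ within time $O(\delta)$. It also stays below $O(y_k/\delta)=O(\delta y_{k+1})$. With probability $1-O(\delta)$, neither process has an event during the initial period of length $O(\delta)$.

After that period the sampler is in the $k$th core. There $v\cdot F_2<0$, and $F_1$ is within $o(1)$ of the field of the model. The next bounces therefore coincide with probability $1-o(1)$, and the states remain within $o(1)$.

At that bounce, $v\cdot F_1$ and $\|F_1\|$ lie between positive constants. The $e_2$-component of $F_1$ is $-\kappa(1-y^2)y_{k+1}/\delta$. Hence $w_2$, which was $O(y_k/\delta)$, increases by an amount $\asymp y_{k+1}/\delta$. This gives (S3) for $k+1$. There are at most $m$ flights, so the claims follow.

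The sampler with refreshments agrees with this path until $\tau$, which proves (a). The path leaves $\mathcal D(\zeta)$ within time $O(\delta)$. Its first flight cannot re-enter, because small spherical balls are convex, and on later flights $y>y_0$. Since $\mathbb P(\tau\le\sqrt\delta)=o(1)$, this proves (b).

*Step 3: the flight after refreshment.* With probability $1-o(1)$ there is no event before time $\sqrt\delta$. Since $y$ increases, (S4) then shows that $y(\tau)$ is at least a constant times $\zeta/\sqrt\delta$ whenever $\tau\le S$. Seen from $\theta(\tau)$, the ball of radius $\zeta$ about $\theta_*$ subtends an angle $O(\sqrt\delta)$. The new horizontal direction is uniform on a sphere of dimension $d-2\ge1$. So, with probability $1-o(1)$, it misses that ball and has $|p|\ge\delta$.

Except with probability $\varepsilon/8$, the new velocity has $\cos\omega\ge\sqrt r$. Since $|(\log\cos\omega)'|\le1$ along (3.2), the flight then leaves $\mathcal D(r)$ within time $4\sqrt r$.

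All the strips lie in $\{|y|\le\delta^2\}$. By (S4), the flight spends time $O(\delta)$ there. Elsewhere the event rate is at most $\bar\lambda+\sup\alpha$. By (S1), an event interrupts the flight with probability at most $\varepsilon/8+o(1)$.

This proves (c). The total failure probability is at most $3\varepsilon/4+o(1)$, and we fix $\delta$ small. ∎

*Proof of Proposition 4.1.* Apply Lemma S1 with $\varepsilon/2$ and a compact neighbourhood of $K$, obtaining $\zeta$ and $\xi$. We add a mirror inside $\mathcal D(\zeta)$.

First work in the Euclidean space $\theta_*^\perp$, with coordinate $Y$. Put
$$\Psi_0(Y)=\|Y\|-Y\cdot\xi,\qquad c_0=\Lambda\chi(\Psi_0),$$
where $\chi$ is a smooth probability density that is positive exactly on $(1,2)$. Let a particle with fields $\pm c_0\nabla\Psi_0$ leave the origin in a direction other than $\pm\xi$.

Since $\nabla\Psi_0=Y/\|Y\|-\xi$, a reflection exchanges the directions $Y/\|Y\|$ and $\xi$. The particle therefore alternates between two motions. It moves radially with $\Psi_0$ increasing, or along $\xi$ with $\Psi_0$ decreasing towards $0$. Write $\iota=1$ in the first case and $\iota=-1$ in the second. In both cases its distance from the line $\mathbb R\xi$ is nondecreasing, so it never returns to the origin.

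Let $I=\Lambda\int_1^{\Psi_0}\chi$. Inside the shell $\{1<\Psi_0<2\}$, the sign $\iota$ flips at rate one per unit variation of $I$. The particle thus leaves the shell after finitely many bounces, and $I+\iota/2$ is a bounded martingale. This martingale starts at $1/2$ and ends at $-1/2$ or $\Lambda+1/2$. Hence the final direction is $\xi$ with probability $\Lambda/(1+\Lambda)$.

Choose $\Lambda$, and then $Q$, so that for a uniform initial direction the following has probability at least $1-\varepsilon/4$: the final direction is $\xi$, and the path stays in $\{\|Y\|<Q\}$ until it leaves the shell. Multiply $c_0$ by a cutoff equal to $1$ on $\{\|Y\|\le Q\}$ and supported in $\{\|Y\|<2Q\}$. This does not affect those paths.

Transfer the mirror to $\mathbb S^{d-1}$ by setting
$$\theta=\exp_{\theta_*}(\gamma Y),\qquad\Psi=\gamma\Psi_0,\qquad c=c_0/\gamma,\qquad q=1/2 .$$
For small $\gamma$ this is a device of radii $(\gamma^2,3Q\gamma)$. Superpose it with the strips, and let $\rho=\gamma^2$.

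Use the coordinate $Y$ and the time $s/\gamma$, and let $\gamma\to0$. Flights converge to straight lines with constant $h$ and $\omega$. The rescaled fields converge to $\pm c_0\nabla\Psi_0$, the refreshment rate tends to zero, and the starting point tends to the origin.

By the continuity property, the following holds with probability at least $1-\varepsilon/2$ for small $\gamma$. The particle leaves $\mathcal D(\rho)$ before its first event. It then leaves $\mathcal D(3Q\gamma)$, without returning to $\mathcal D(\rho)$ or refreshing, in a state covered by Lemma S1. The elapsed time and the change in $(h,\omega)$ are $o(1)$. This is uniform in the initial position and elevation, by compactness of $K$.

From that state we apply Lemma S1. On its successful paths the mirror is not met again. Continuous dependence in (4.2) then gives (a)–(c). ∎

### S1.3 A well

The following construction serves for both Propositions 4.2 and 4.3. We are given $h_0\ge2$, a smooth $\alpha\ge1/2$ with $\int^\infty(\alpha-1/2)=\infty$, and $T,\bar\lambda,\varepsilon$.

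In sampler time, refreshments form a Poisson process of rate $\lambda$. The elevations $\omega_1,\omega_2,\dots$ that they produce are independent and identically distributed. Choose $J$, and then $L>1$, such that
$$\mathbb P\big(\mathrm{Poisson}(\bar\lambda T)>J\big)\le\frac\varepsilon4,\qquad\mathbb P\Big(J+1-\sum_{i\le J}\log\cos\omega_i\ge L\Big)\le\frac\varepsilon4.\tag{S5}$$

Next choose $H>h_0$, $h_+>H+1$ and a smooth function $b$ with
$$0\le b\le\alpha-\tfrac12\ \text{ on }[h_0-1,H],\qquad b=0\ \text{ on }[H,H+1],\qquad-\tfrac12\le b\le0\ \text{ on }[H+1,\infty).$$
We require that $B(h):=\int_H^hb$ be less than $-L$ at both $h_0$ and $h_+$. This is possible because $\int^\infty(\alpha-1/2)$ diverges. Note that $B\le0$. Define
$$a:=\frac{\tanh h+b}2,\qquad\Gamma(h,\omega):=B(h)+\log\cos\omega,\qquad S:=T\cosh h_+,$$
$$K:=\{(h,\omega):h_0\le h\le h_+,\ \Gamma\ge-L\}.$$
We use three facts.

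- We have $0<a<\alpha$ on $[h_0-1,h_+]$, because $1/2<\tanh h<1$ there.
- The set $K$ is a compact subset of $(h_0,h_+)\times(-\pi/2,\pi/2)$. With profile $a$, the system (4.2) has $\omega'=b\cos\omega$. It therefore conserves $\Gamma$ and leaves $K$ invariant.
- The $i$th refreshment adds at least $\log\cos\omega_i$ to $\Gamma$.

### S1.4 Proof of Proposition 4.2

We first arrange for the particle to climb from $h_0$ to the well. Let
$$a_0(h,\ell):=\tfrac12\big(\tanh h+\chi(\ell)b(h)\big),$$
where $\chi$ is a smooth step from $0$ on $\{\ell\le H-h_0\}$ to $1$ on $\{\ell\ge H-h_0+1\}$. Again $0<a_0<\alpha$. Redefine $\alpha$, $a$ and $a_0$ for $h\notin[h_0-1,h_+]$ so that they meet the standing assumptions of Section 4.2.

Consider the solution of (4.2) with profile $a_0$ started at $(h_0,\pi/4)$. It has $\omega=\pi/4$ and $h=h_0+\ell=h_0+s/\sqrt2$ until $h=H+1$. After that it follows the profile $a$. From the moment it reaches $H$, it has $\Gamma=-\frac12\log2$. Call it the *reference solution*.

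Choose $\gamma\in(0,1/4)$ with $(J+1)\gamma\le\varepsilon/4$. Take it so small that moving a point of $K$ by at most $2\gamma$ keeps $h$ in $(h_0,h_+)$ and changes $\Gamma$ by at most $1/2$. Let $K_0$ be a closed ball about $(h_0,\pi/4)$ from which solutions stay within $\gamma$ of the reference solution up to time $S$.

Apply Proposition 4.1 with tolerance $\gamma$, successively for $j=J,J-1,\dots,0$. Use $(a,K)$ for $j\ge1$ and $(a_0,K_0)$ for $j=0$. A device remains valid when its outer radius is prescribed small enough, and the proof of Proposition 4.1 allows the inner radius to be as small as we wish. We thus obtain devices of radii $(r_{j-1},r_j)$ with
$$0<r_{-1}<r_0<\dots<r_J<r_*.$$

Superpose the devices. Start the resulting *full sampler* with $(h,\omega)$ uniform on $K_0$, with $\theta$ uniform within distance $r_{-1}$ of $\theta_*$, and with $w/\|w\|$ uniform.

Let $\tau_0=0$, and let $\tau_j$ be the $j$th refreshment time. From $\tau_j$, run a coupled copy that contains only device $j$. Its initial horizontal direction is conditionally uniform. So, whenever its other initial data are admissible, it satisfies (a)–(c) with conditional probability at least $1-\gamma$. Discard the failures for $0\le j\le J$, together with the two events corresponding to (S5). This costs probability at most $3\varepsilon/4$.

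We check by induction that the full sampler agrees with copy $j$ from $\tau_j$ to $\tau_{j+1}\wedge(\tau_j+S)$, provided that no earlier stage lasted longer than $S$. For $j=0$ this follows from (a).

For $j\ge1$, property (c) of copy $j-1$ shows that the full sampler flies out of $\mathcal D(r_{j-1})$ without an event. By (b), copy $j$ does the same. Copy $j$ then stays between the radii $r_{j-1}$ and $r_j$, where its fields are those of the full sampler.

It remains to check that the initial data are admissible. During stage $0$, the path is within $2\gamma$ of the reference solution. The sampler time that elapses before the reference solution reaches $H$ is at most
$$\int_0^\infty2\exp\big(-h_0+\tfrac12-s/\sqrt2\big)\,\mathrm ds\le5e^{-h_0}.$$
Discard the event of a refreshment within sampler time $5e^{-h_0}$, at a cost of at most $5\lambda e^{-h_0}$. Then $\Gamma\ge-1$ just before $\tau_1$.

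Each later stage changes $\Gamma$ by at most $1/2$. Hence, for $1\le j\le J$,
$$\Gamma(\tau_j)\ge-j+\sum_{i\le j}\log\cos\omega_i>-L.$$
So stage $j$ starts in $K$, and it starts in $\mathcal D(r_{j-1})$ by (a).

The path stays in $\Omega$ throughout these stages. A stage of length $S$ uses sampler time at least $T$, and there are at most $J$ refreshments by sampler time $T$. Therefore the full sampler satisfies
$$\mathbb P(\sigma_\Omega\le T)\le3\varepsilon/4+5\lambda e^{-h_0}.$$

Finally, apply Lemma 3.1 with $\varepsilon/4$. The merged field is $-\alpha e_h+\nabla g$. Since $\partial_h\Psi=0$, part (i) gives $|g|+|\partial_hg|\le\varepsilon$. ∎

### S1.5 Proof of Proposition 4.3

Use Section S1.3 with $\alpha\equiv1/2+\beta$. Extend $a$ so that $0<a<\alpha$ and $a$ is constant near $\pm\infty$. Let $\phi$ be the angle on $\mathbb S^1$, put $e=\nabla\phi$, and write $v=ue_h+we$ with $w\in\mathbb R$. For large $\kappa$, take
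$$F_1=\kappa e-ae_h,\qquad F_2=-\kappa^2e-(\alpha-a)e_h,\qquad F_3=(\kappa^2-\kappa)e+(\kappa^4+\alpha)e_h .$$
Their sum is $\kappa^4e_h$.

Fix an absolutely continuous initial law with $(h,\omega)\in K\cap\{\Gamma\ge-1/2\}$. Stop the sampler at time $S$ or when $\Gamma\le-L$, whichever comes first. Until then it is in $\Omega$ and has $|w|\ge e^{-L}$. Constants below are independent of $\kappa$ and of $\lambda\le\bar\lambda$.

*Step 1: counting events.* Let $N_0$ be the number of refreshments and $N_i$ the number of $F_i$-bounces. Then $\mathbb EN_0=O(1)$ and $\mathbb EN_1=O(\kappa)$.

For large $\kappa$, the field $F_1$ acts exactly when $w>0$, and $F_2$ acts exactly when $w<0$. Both reverse the sign of $w$, whereas flights and $F_3$-bounces preserve it. Hence $N_2\le1+N_0+N_1$. While $w<0$, the rate of $F_2$-bounces is at least $\kappa^2e^{-L}/2$. The expected time spent with $w<0$ is therefore $O(1/\kappa)$.

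The sign of $v\cdot F_3$ is that of $u+pw$, where $p=(\kappa^2-\kappa)/(\kappa^4+\alpha)$. During flights, $u'=-w^2\tanh h$ and $w'=uw\tanh h$. So, whenever $u+pw=0$,
$$(u+pw)'=-(1+p^2)w^2\tanh h<0 .$$
After an $F_3$-bounce, $u+pw$ is negative, and it stays negative until another event. Thus $N_3\le1+N_0+N_1+N_2$.

The fields $F_2$ and $F_3$ make angles $O(\kappa^{-2})$ with the coordinate axes. Each of their bounces therefore changes $\Gamma$ by $O(\kappa^{-2})$. The expected sum of the absolute values of these changes is $O(1/\kappa)$.

*Step 2: approximate conservation.* During flights, $\Gamma'=(b+\tanh h)\sin\omega=2a\sin\omega$. By (S2), an $F_1$-bounce changes $\Gamma$ by
$$-2(a/\kappa)\tan\omega+O(\kappa^{-2}).$$
While $w>0$, these bounces occur at rate $\kappa\cos\omega+O(1)$. Their compensator cancels the flight term up to $O(1/\kappa)$, and their martingale has variance $O(1/\kappa)$.

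Together with Step 1, this shows that the accumulated change of $\Gamma$, excluding refreshments, tends to zero uniformly in probability as $\kappa\to\infty$. Fix $\kappa$ so that it exceeds $1/2$ in absolute value with probability at most $\varepsilon/4$. By (S5), $\mathbb P(\sigma_\Omega\le T)\le3\varepsilon/4$.

*Step 3: merging.* Apply Lemma 3.1 twice, with a small tolerance $\gamma$. First merge $F_1$ and $F_2$, using
$$q=a/\alpha,\qquad\Psi=\phi,\qquad c=(1-q)\kappa+q\kappa^2 .$$
This gives $F=(\kappa-\kappa^2)e-\alpha e_h+\nabla g_1$, with $|g_1|\le\gamma$ and $|\partial_hg_1|\le\gamma$.

Then merge $F$ and $F_3$, using the constants $q=1-\gamma$ and $c=1$, and
$$\Psi=(\kappa-\kappa^2)\phi-(\alpha+q\kappa^4)h+(1-q)g_1\pmod{2\pi(\kappa^2-\kappa)} .$$
This satisfies (3.3), and $\partial_h\Psi<0$.

The resulting field is $\kappa^4e_h+\nabla g$ with $|g|\le2\gamma$. By (3.4), it lies within $\gamma$ of the segment from $F/q$ to $F_3/(1-q)$. Its $e_h$-component is thus at least $-(\alpha+\gamma)/(1-\gamma)-\gamma$. For small $\gamma$, all the assertions hold with $\Lambda=\kappa^4$. ∎

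### S1.6 Proof of Theorem 2.2

Rotate so that $\theta_*=e_d$, and put $\alpha(h):=A_{\pi_0}(Re^h\theta_*)$. Condition (2.1) says that $\alpha\ge1/2$ eventually and that $\int^\infty(\alpha-1/2)=\infty$.

Let $U_0$ be the potential (3.1) of $\pi_0$, and let $V(h):=-\log\pi_0(Re^h\theta_*)-2dh$. Then
$$\partial_hV=-\alpha,\qquad V(h)-U_0(h,\theta_*)=d\log(1+e^{-2h}).$$

We build one trap for each $n\ge1$. Let $\varepsilon_n=\varepsilon/(6n)$. Choose $h_0$ large, exceeding the previous value of $h_+$ by at least $4$. Apply Proposition 4.2 with time $T(Re^{h_0+1})$, with $\bar\lambda=n$ and with tolerance $\varepsilon_n$.

If $h_0$ is large enough, we can then choose $r_*$ so small that
$$|V-U_0|+|\partial_h(V-U_0)|\le\varepsilon_n\quad\text{on }[h_0-2,h_++1]\times\{\operatorname{dist}(\theta,\theta_*)\le2r_*\}.$$
Let $\Omega_n$ and $g_n$ be given by the proposition. Let $\chi_n\in[0,1]$ be a smooth cutoff supported in the displayed set, equal to $1$ on $\Omega_n$, with $|\partial_h\chi_n|\le2$. Put
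$$G:=\sum_n\chi_n\,(V-U_0+g_n).$$

The supports are disjoint and tend to infinity. On the $n$th support, $|G|+|\partial_hG|\le6\varepsilon_n$. This proves (i).

On $\Omega_n$ we have $\nabla(U_0+G)=-\alpha e_h+\nabla g_n$. For $n\ge\lambda$, some state $(x_n,v_n)$ with $|h-h_0|\le1/2$ therefore satisfies
$$\mathbb P_{(x_n,v_n)}\big(\sigma_{\Omega_n}\le T(\|x_n\|)\big)\le\varepsilon_n+5\lambda e^{-h_0},$$
and the right side tends to zero. On $\Omega_n$ we have $\|x\|\ge e^{-3/2}\|x_n\|\ge\|x_n\|/5$. Since $\pi(\|x\|\ge\|x_n\|/5)\to0$, part (ii) follows. ∎

### S1.7 Proof of Theorem 2.1

For $d\ge3$, apply Theorem 2.2 with $T(\varrho)=1+\varrho$ and
$$\pi_0(x)\propto(1+\|x\|^2)^{-d+1/4}\log(2+\|x\|^2).$$
The resulting target has $A_\pi(x)\to1/2$. By part (ii), the worst-case total variation distance equals $1$ at every fixed time.

Let $d=2$. Apply Proposition 4.3 successively with $\beta=\varepsilon=1/n$ and $T=\bar\lambda=n$, obtaining $\Lambda_n$, $g_n$ and $\Omega_n$. Choose the heights so that the intervals $I_n=[h_0-1,h_++1]$ are disjoint and tend to infinity.

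Let $\bar U(h)$ be smooth and nondecreasing, zero for $h\le0$, and of slope $\Lambda_n$ on $I_n$. Let $\chi_n(h)\in[0,1]$ be a cutoff supported in $I_n$, equal to $1$ on $[h_0,h_+]$, with $|\partial_h\chi_n|\le2$. Define
$$U:=\bar U+\sum_n\chi_ng_n,\qquad\pi(x)\propto e^{-U}(R^2+\|x\|^2)^{-2}.$$
Since $U$ is bounded below and vanishes near $x=0$, this is a smooth positive density with bounded $\pi_S$.

On $I_n$,
$$\partial_hU=(1-\chi_n)\Lambda_n+\chi_n(\Lambda_n+\partial_hg_n)+g_n\partial_h\chi_n\ge-\frac12-\frac4n .$$
Elsewhere $\partial_hU\ge0$. By (3.1), $A^*(\pi)\le1/2$.

Fix $\lambda$ and $t$. For $n\ge\max(\lambda,t)$, some initial state gives $\mathbb P(X_t\in\Omega_n)\ge1-1/n$. Since $\pi(\Omega_n)\to0$, the worst-case total variation distance at time $t$ equals $1$. ∎

### S1.8 Proof of Theorem 2.3

We work on the sphere, in sampler time.

*Step 1: time reversal.* Define a reference measure on paths over $[0,T]$ as follows. The initial state is uniform on the unit tangent bundle. Each finite list of event times and types receives Lebesgue weight. Velocities are reflected or refreshed according to the types.

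This measure is invariant under the reversal $(z_t,v_t)\mapsto(z_{T-t},-v_{T-t})$. Indeed, the geodesic flow preserves the uniform measure and is reversed by $v\mapsto-v$. The reflection and refreshment kernels are symmetric and commute with $v\mapsto-v$.

Write $\dot U=v\cdot\nabla U$, so that $\dot U_+=(|\dot U|+\dot U)/2$. On paths avoiding the North Pole, the density of $\mathbb P_\mu$ with respect to the reference measure is proportional to
$$\exp\Big(-\frac{U(z_0)+U(z_T)}2-\frac12\int_0^T|\dot U|\,\mathrm dt\Big)\,\lambda^{\#\text{refreshments}}\prod_{\text{bounces}}(v_{t-}\cdot\nabla U)_+ .$$
At a bounce, $-v_t\cdot\nabla U=v_{t-}\cdot\nabla U$. So this density is invariant under reversal, and hence so is the restriction of $\mathbb P_\mu$ to these paths.

*Step 2: the pole is not reached.* By Step 1, the position law of the process killed at the pole is at most $\pi_S$ at every time. By (3.1), $-\partial_hU\le\alpha$ for large $h$. The polar cap of radius $r$ therefore has mass $O(r^{d-\alpha})$.

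A path that reaches the pole by time $T$ either starts in this cap or first spends time at least $r$ in it. The probability of this is at most $(1+T/r)\,O(r^{d-\alpha})$. This tends to zero with $r$, because $d-\alpha>1$.

*Step 3: a supermartingale.* Put
$$\epsilon=\frac{1-\alpha}4,\qquad\delta=\frac{2R}\varrho,\qquad\beta=\frac\epsilon\delta .$$
Take $\varrho$ so large that $(1+\lambda)\delta\le\epsilon$ and that $-\partial_hU\le\alpha$ on $\{\|x\|>\varrho\}$. On this set, $|v_{d+1}|\le\operatorname{sech}h\le\delta$ and $z_{d+1}\ge1-\delta$.

Define
$$f:=1+\beta v_{d+1},\qquad W:=-\alpha\beta\,(\hat n\cdot v)|\hat n\cdot v| .$$
On $\{\|x\|>\varrho\}$ we have $|f-1|\le\epsilon$, and (4.1) gives
$$\mathcal Lf+Wf\le\beta\big[-1+(1+\lambda)\delta+\alpha(\hat n\cdot v)^2+\alpha\epsilon\big]\le-2\beta\epsilon\le-\beta\epsilon f .$$
Let $Y_t=\int_0^tW$. Then $e^{Y_t+\beta\epsilon t}f$, stopped when $\|X_t\|\le\varrho$, is a nonnegative local supermartingale, and hence a supermartingale.

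Let $E$ be the event in the theorem. Since $(1+\epsilon)/(1-\epsilon)\le2$,
$$\mathbb E_\mu[\mathbf 1_Ee^{Y_T}]\le2\,\pi(\|x\|>\varrho)\,e^{-\beta\epsilon T}.$$
Reversal preserves $E$ and changes the sign of $Y_T$. By Steps 1 and 2,
$$\mathbb P_\mu(E)\le\mathbb E_\mu[\mathbf 1_E\cosh Y_T]=\mathbb E_\mu[\mathbf 1_Ee^{Y_T}].$$
Finally, $\beta\epsilon=(1-\alpha)^2\varrho/(32R)$. ∎

## References

Andrieu, C. and Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* **49** 1958–1981.

Bell, C., Łatuszyński, K. and Roberts, G. O. (2024). Adaptive stereographic MCMC. arXiv:2408.11780.

Bouchard-Côté, A., Vollmer, S. J. and Doucet, A. (2018). The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Amer. Statist. Assoc.* **113** 855–867.

Grazzi, S., Liu, S., Roberts, G. O. and Yang, J. (2026). Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066.

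Kurtz, T. G. (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.* **7** 49–58.

Mijatović, A. and Niraj, V. (2026). Hypocoercivity of tempered bouncy particle samplers for heavy-tailed targets. arXiv:2608.29657.

Milinanni, F., Farghly, T. and Yang, J. (2026). Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513.

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* **60** 383–396.

Peters, E. A. J. F. and de With, G. (2012). Rejection-free Monte Carlo sampling for general potentials. *Phys. Rev. E* **85** 026703.

Yang, J., Łatuszyński, K. and Roberts, G. O. (2024). Stereographic Markov chain Monte Carlo. *Ann. Statist.* **52** 2692–2713. arXiv:2205.12112.
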